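# A critical flip ratio for learning higher-order Markov random fields and their discrete scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent guarantees for discrete diffusion assume that the target is a Markov random field of order $d$ whose probabilities change by at most a factor $R$ when one of its $D$ coordinates changes. We show that for $d\ge3$ the value of $R$ decides the statistical rate. There is a critical ratio $R_c$ with the following property. Below it, the minimax Kullback–Leibler risk from $n$ samples is of order $Dn^{-1/d}$ for $(\log D)^3\le n\le D^d$. Above it, the risk is $\min\{D,\sqrt{D^d/n}\}$ up to logarithms. The same rates hold for score estimation under uniform noising. The critical ratio is exactly the point at which Glauber dynamics ceases to have a uniform spectral gap over the class, and we prove that $c/(d\log d)\le\log R_c\le3/(d-2)$. Dobrushin-type and Hessian criteria reach only $\log R\asymp d^{-2}$.

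## 1. Introduction

A discrete diffusion model generates sequences in $[S]^D$ by learning the probability ratios of a noised data distribution (Lou, Meng and Ermon, 2024). Without structure, this takes a sample size exponential in $D$ (Cho and Wu, 2026). Kumar and Deb (2026) obtain a polynomial bound from two assumptions: the target is a Markov random field of order $d$, and its *flip ratio*, the largest ratio between the probabilities of neighboring states, is at most $R$. Their error bound is of order $S^d/n$ times a factor of at least $R^4D^{4d+6}$.

In that analysis $R$ is a regularity constant. We ask whether it is more than that: *can the value of the flip ratio change the rate at which a field can be learned?*

The answer is yes for every $d\ge3$. Write $N=D^d/n$ for the order of the number of parameters per observation. For $N\le1$ the minimax risk is the parametric rate $N$, up to a logarithm. For $N\ge1$, up to logarithms,
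$$
\text{minimax risk}\ \approx\ \begin{cases}N^{1/d},&1<R<R_c,\\ \min\{N^{1/2},D\},&R>R_c.\end{cases}
$$
Thus an error of $\varepsilon$ per coordinate costs about $\varepsilon^{-d}$ samples on one side of $R_c$, and about $D^{d-2}\varepsilon^{-2}$ on the other.

### 1.1. Contributions

1. *A nonparametric rate below the critical ratio.* We determine the risk up to constants (Theorem 2(a)). The flip ratio acts like smoothness $1/2$ in dimension $d-1$, which explains the exponent $1/d$.

2. *A sharp transition.* As soon as $R$ exceeds the threshold for a uniform spectral gap, the risk jumps to the largest order it can have for any fixed $R$ (Theorem 2(b)). There is no intermediate phase.

3. *The location of the transition.* We determine $\log R_c$ up to a factor $\log d$, uniformly in $S$ (Theorem 1). This gives a spectral gap for a class of fields whose Dobrushin coefficients can be of order $d/\log d$.

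4. *Score estimation.* The integrated score-entropy risk has the same minimax rates (Corollary 1). The lower bounds therefore apply to every score architecture.

The results have some limits. We fix $S$, do not treat $R=R_c$, and do not find the exact value of $R_c$. Our estimators are not computationally efficient.

### 1.2. Literature review

Minimax rates for discrete diffusion are known for unstructured and sparse targets (Cho and Wu, 2026; Blunda et al., 2026). For Ising models, Devroye, Mehrabian and Reddad (2020) found the parametric rate in total variation, and Daskalakis, Kandiros and Yao (2025) gave efficient estimators. Risteski and Vuong (2026) proved a *computational* transition for learning to sample from Ising models. Ours is information-theoretic.

Logarithmic sample bounds for higher-order fields hold at every temperature under bounded degree, or when the absolute coefficients at each site have a bounded sum (Hamilton, Koehler and Moitra, 2017; Klivans and Meka, 2017). A bounded flip ratio allows this sum to be of order $D^{(d-2)/2}$, so those results do not apply. Chandrasekaran and Klivans (2024) go beyond that condition for random interactions.

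Under the uniform law, bounded low-degree polynomials are close to juntas (Dinur et al., 2007) and can be learned from logarithmically many examples (Eskenazis and Ivanisvili, 2022; Eskenazis, Ivanisvili and Streck, 2023). Our covering argument builds on this idea. The new difficulty is that the law defining the metric is unknown and dependent. We use expected derivatives in place of Fourier coefficients, as in Adamczak et al. (2019).

Known mixing criteria bound coefficient sums (Barvinok and Barvinok, 2021), one-step influences (Caputo, Münch and Salez, 2024), or the Hessian of the log-density (Anari et al., 2024). Our proof of Theorem 1 uses the Bochner method (Boudou et al., 2006). The auxiliary Lemma A.4 is a variant of known passages from spectral independence to a spectral gap (Chen, Liu and Vigoda, 2021; Chen, Feng, Yin and Zhang, 2021; arXiv:2612.46366 for pairwise systems of any degree). In the lower bound, the use of phases as bits follows Sly (2010), and the embedding of circuits in fields follows Bogdanov, Mossel and Vadhan (2008).

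### 1.3. Organization

Section 2 defines the problem, Section 3 gives the estimator, and Section 4 states the results. The appendices contain the proofs.

### 1.4. Notation

Throughout, $d\ge3$, $k=d-1$ and $S\ge2$. The uniform law is $u$, and $x^{i\to a}$ is $x$ with coordinate $i$ set to $a$. We write $|\cdot|$ for Euclidean and Frobenius norms. Unless called absolute, constants $c,C>0$ depend only on $(d,S,R)$, as do those implicit in $\asymp$.

Fix $y:[S]\to\{-1,0,1\}$ taking each of the values $\pm1$ on $\lfloor S/2\rfloor$ symbols, and put $y_i=y(x_i)$. Under $u$, the variable $y_i$ is symmetric with variance $v_S\ge2/3$.

## 2. Problem formulation

A function on $[S]^D$ has *order* $d$ if it is a sum of functions of at most $d$ coordinates. Let $\mathcal H_R$ be the convex set of order-$d$ functions satisfying
$$|H(x^{i\to a})-H(x)|\le\log R\qquad\text{for all }x,i,a.$$
Put $q_H\propto e^H$ and $\mathcal M_R=\{q_H:H\in\mathcal H_R\}$. The minimax risk from $n$ independent observations is
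$$\mathfrak R_n=\inf_{\hat q}\sup_{q\in\mathcal M_R}\mathbb E\,\mathrm{KL}(q\|\hat q).$$

**Remark 1.** This is the usual Gibbs definition, used in the experiments of Kumar and Deb (2026). Their theorems further require the normalized mass function to be a product of factors bounded by one. Our upper bounds cover that subclass. Our lower bounds concern $\mathcal M_R$.

**The score.** Uniform noising for time $t$ keeps each coordinate with probability $e^{-t}$ and otherwise resamples it uniformly. Let $q_t$ be the noised law, and let $s_t^\star(x',x)=q_t(x')/q_t(x)$ for Hamming neighbors $x'\sim x$. The score-entropy risk of a positive function $s$ is
$$\mathcal L(s)=\int_0^T\frac1S\,\mathbb E_{x\sim q_t}\sum_{x'\sim x}\Big[s_t-s_t^\star-s_t^\star\log\frac{s_t}{s_t^\star}\Big](x',x)\,dt .$$
Its minimax value over $\mathcal M_R$ is denoted $\mathfrak S_{n,T}$.

**Definition 1 (Critical flip ratio).** Let $C_P(q)$ be the least constant such that, for all $f$,
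$$\operatorname{Var}_qf\le C_P(q)\,\mathcal E_q(f),\qquad \mathcal E_q(f)=\sum_i\mathbb E_q\operatorname{Var}_q(f\mid x_{-i}).$$
This is the inverse spectral gap of continuous-time Glauber dynamics. Define
$$R_c=R_c(d,S)=\sup\Big\{R\ge1:\ \sup_D\sup_{q\in\mathcal M_R}C_P(q)<\infty\Big\}.$$

## 3. Method

We use the progressive mixture of Yang and Barron (1999). Put the uniform prior on a finite list $\mathcal C$ of positive laws. Let $\hat q$ be the average of the posterior means after $0,1,\dots,n$ observations. By convexity and the chain rule, $(n+1)\mathbb E\,\mathrm{KL}(q\|\hat q)$ is at most the divergence from $q^{\otimes(n+1)}$ to the prior mixture. Hence
$$\mathbb E\,\mathrm{KL}(q\|\hat q)\le\min_{p\in\mathcal C}\mathrm{KL}(q\|p)+\frac{\log|\mathcal C|}{n+1}.\tag{3.1}$$
The lists are constructed in Appendix B. The score estimate is the exact score of the noised $\hat q$.

## 4. Theoretical results

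### 4.1. The critical ratio

**Theorem 1 (Location).** *There is an absolute constant $c_0>0$ such that, for all $d\ge3$ and $S\ge2$,*
$$\frac{c_0}{d\log d}\le\log R_c(d,S)\le\frac3{d-2}.$$

For comparison, take $S=2$ and $H=D\,P(D^{-1}\sum_iy_i)$, where $P'=\frac12(\log R)T_k$ and $T_k$ is the Chebyshev polynomial. At the all-plus state, the Hessian norm tends to $\frac12k^2\log R$. Criteria based on the worst-case Hessian or on one-step influences therefore stop at $\log R\asymp d^{-2}$.

### 4.2. Minimax rates

**Theorem 2 (Rates in the two phases).** *Let $D>d$, $1\le n\le D^d$ and $N=D^d/n$.*

*(a) If $1<R<R_c$, then*
$$cN^{1/d}\le\mathfrak R_n\le C\Big(N^{1/d}+D\sqrt{\tfrac{\log D}{n}}\Big).$$
*In particular, $\mathfrak R_n\asymp Dn^{-1/d}$ when $n\ge(\log D)^3$.*

*(b) If $R>R_c$, then*
$$\frac{c}{(\log D)^{7d}}\min\{D,\sqrt N\}\le\mathfrak R_n\le C\min\{D,\sqrt{N\log D}\}.$$

*Both upper bounds remain valid for $n>D^d$. In that range, $cN\le\mathfrak R_n\le CN\log n$ for every $R>1$.*

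**Corollary 1 (Scores and sample complexity).** *For every $T>0$,*
$$\mathfrak R_n-e^{-T}D\log S\le\mathfrak S_{n,T}\le\mathfrak R_n.$$
*Let $D$ be large, $D^{-1}\le\varepsilon\le(\log D)^{-8d}$ and $T\ge2\log D$. The least $n$ for which either risk is at most $\varepsilon D$ has order $\varepsilon^{-d}$ if $1<R<R_c$. It has order $D^{d-2}\varepsilon^{-2}$, up to powers of $\log D$, if $R>R_c$.*

*Proof.* If $s$ is the score of a positive law $p$, differentiating along the forward equation gives $\mathcal L(s)=\mathrm{KL}(q\|p)-\mathrm{KL}(q_T\|p_T)$. This proves the upper bound.

Conversely, $s^\star\in[R^{-1},R]$, so clipping an estimate $s$ to this range cannot increase its risk. Let $p$ be the output law of the exact reverse chain driven by $s$ and started from $u$. The change-of-measure bound for jump processes gives $\mathrm{KL}(q\|p)\le\mathcal L(s)+\mathrm{KL}(q_T\|u)$ (Lou, Meng and Ermon, 2024; Chen and Ying, 2024). The last term is at most $e^{-T}D\log S$ (Kumar and Deb, 2026, Appendix D). The remaining claims follow from Theorem 2. ∎

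### 4.3. Proof technique

**Below $R_c$.** Each $q$ defines a Hilbert seminorm in which $\mathcal H_R$ has small entropy. This seminorm describes KL divergence only from or to $q$, so a single net is not enough. We instead describe the target by a sequence of descent steps for the reverse divergence, each chosen from a net adapted to the current law.

**Above $R_c$.** Failure of a uniform gap produces an additive statistic with large variance. Weakly coupled replicas turn it into a block with two stable phases. From such blocks we build a system with at least $D^{d-2-o(1)}$ phases of comparable weight, each storing its own unknown pattern.

**Locating $R_c$.** The Hessian has size $k^2\log R$ only near the boundary of the cube. In the interior, Bernstein's inequality gives order $k\log R$. Integration by parts transfers the interior bound to the Gibbs measure at a cost of $\log k$.

# APPENDIX

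Appendix A collects the tools. Appendices B and C prove the upper and lower bounds of Theorem 2. Appendix D proves Theorem 1.

## A. Preliminary lemmas

Encode $x$ by the indicators $e_\alpha(x)=\mathbf 1\{x_i=a\}$, where $\alpha=(i,a)\in I=[D]\times[S-1]$. A function of order $r$ is a unique polynomial of degree at most $r$ in these variables, with at most one variable per site in each monomial. Its partial derivatives are $\partial_{ia}f(x)=f(x^{i\to a})-f(x^{i\to S})$.

We write $\partial_U=\prod_{\alpha\in U}\partial_\alpha$, and $\nabla_i$ for the part of $\nabla$ at site $i$. Single-site conditional probabilities in $\mathcal M_R$ are at least $1/(SR)$, so $\mathcal E_q(f)\asymp\mathbb E_q|\nabla f|^2$.

The first lemma is classical; compare Filmus et al. (2016).

**Lemma A.1.** *Let $F$ be a real polynomial of degree at most $k$ with $|F|\le1$ on $[-1,1]^m$. If $\|z\|_\infty\le\rho\le1$, then $\sum_j|\partial_jF(z)|\le\min\{k/\sqrt{1-\rho^2},\,k^2\}$.*

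*Proof.* Write $z_j=\cos\theta_j$. For any signs $\epsilon_j$, the function $t\mapsto F((\cos(\theta_j+\epsilon_jt))_j)$ is a trigonometric polynomial of degree at most $k$ bounded by one. By Bernstein's inequality its derivative is at most $k$, which gives the first bound.

Schur's inequality states that $\max_{[-1,1]}|Q|\le k\max_{[-1,1]}\sqrt{1-t^2}\,|Q(t)|$ when $\deg Q<k$. Apply it to $Q(t)=\sum_j\epsilon_j\partial_jF(tz)$ to get the second. ∎

**Lemma A.2.** *If $f$ has order $k$ and $|f|\le1$, then $\sum_\alpha\big(\sum_{U\ni\alpha}\partial_Uf(x)^2\big)^{1/2}\le C$ for every $x$.*

*Proof.* On $[0,1/S]^I$ the polynomial $f$ is an expectation under a product law, so it is bounded by one. One-variable extrapolation along lines through the center of this cube gives $|f|\le(8S)^k$ on $[-1,2]^I$.

Thus $F(z)=f(e(x)+z)$ is bounded on $[-1,1]^I$, and its Walsh coefficients are $\partial_Uf(x)$. The sum in the statement is $\sum_\alpha\|\partial_\alpha F\|_2$, with norms taken under the uniform law on $\{\pm1\}^I$. Polynomials of degree at most $k$ satisfy $\|\cdot\|_2\le e^k\|\cdot\|_1$ (O'Donnell, 2014, Theorem 9.22). Lemma A.1 finishes the proof. ∎

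Apply the lemma to the first derivatives of any $G\in\mathcal H_R-\mathcal H_R$. It shows that
$$\text{every row of the symmetric matrix }\nabla^2G(x)\text{ has }\ell_1\text{ norm at most }C.\tag{A.1}$$
In particular, for $H\in\mathcal H_R$, the numbers $\epsilon_{ij}(x)=\max_{a,b}|\partial_{ia}\partial_{jb}H(x)|$ satisfy $\sum_j\epsilon_{ij}(x)\le C$.

**Lemma A.3 (Reverse Poincaré inequality).** *If $q\in\mathcal M_R$ and $f$ has order $d$, then $\mathbb E_q|\nabla f|^2\le C\operatorname{Var}_qf$.*

*Proof.* Put $g_i=f-\mathbb E_q[f\mid x_{-i}]$. For $i\ne j$, condition on all other coordinates. Deleting the monomials of $H$ that involve both sites gives a product law, and changes each probability by a factor $1+O(\epsilon_{ij})$. Recomputing $\mathbb E[g_ig_j]$ for this product law changes it by at most $C\epsilon_{ij}$ times the squared oscillation of $f$ in $(x_i,x_j)$.

For a product law, $\mathbb E[g_ig_j]$ is the squared norm of the doubly centered part of $f$, which is at most $C|\nabla_i\nabla_jf|^2$. Hence
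$$|\mathbb E_qg_ig_j|\le C\,\mathbb E_q\big[|\nabla_i\nabla_jf|^2+\epsilon_{ij}(|\nabla_if|^2+|\nabla_jf|^2)\big].$$
Summing gives $\mathbb E_q(\sum_ig_i)^2\le C\mathbb E_q(|\nabla f|^2+|\nabla^2f|^2)$. By induction on the order, applied to each $\partial_\alpha f$, the right side is at most $C\mathbb E_q|\nabla f|^2$. Therefore
$$c\,\mathbb E_q|\nabla f|^2\le\mathcal E_q(f)=\operatorname{Cov}_q\Big(f,\sum_ig_i\Big)\le C\big(\operatorname{Var}_qf\cdot\mathbb E_q|\nabla f|^2\big)^{1/2}.\qquad∎$$

Let $\chi(q)$ be the least constant with $\operatorname{Var}_q\sum_ig_i(x_i)\le\chi(q)\sum_i\operatorname{Var}_qg_i(x_i)$ for all $g_i$. Clearly $\chi(q)\le C_P(q)$.

**Lemma A.4.** *If $\chi(q)\le\chi_0$ on $\mathcal M_R$ in all dimensions, then $C_P$ is bounded on $\mathcal M_R$, uniformly in $D$.*

*Proof.* Let $X\sim q$, let $X_t$ be its noised version, and put $\theta=1-e^{-t}$.

*Conditioning on $X_t$.* Given $X_t=\tilde x$, the conditional odds of a symbol $a\ne\tilde x_i$ against $\tilde x_i$ are
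$$\frac{\theta/S}{1-\theta+\theta/S}\,\exp\{H(x^{i\to a})-H(x^{i\to\tilde x_i})\}.$$
Changing $x_j$ thus moves the conditional law at $i$ by at most $C\theta\epsilon_{ij}(x)$ in total variation. Fix $\theta$ so small that these bounds sum over $i$ to at most $1/2$.

By path coupling, one Glauber step for the posterior contracts the Hamming transport distance by $1-1/(2D)$. Its spectral gap is then at least $1/(2D)$ (Levin and Peres, 2017, Theorems 13.1 and 14.6). Therefore
$$\mathbb E\operatorname{Var}(f\mid X_t)\le2\sum_i\mathbb E\operatorname{Var}(f\mid X_t,X_{-i})\le2\mathcal E_q(f).$$

*Conditioning on pinned coordinates.* Let $A$ be the set of coordinates kept by the noise, as in the pinning decomposition of Kumar and Deb (2026). Since $X_t$ is a randomized function of $(A,X_A)$, we also have $\mathbb E\operatorname{Var}(f\mid A,X_A)\le2\mathcal E_q(f)$.

The class is closed under pinning. With $j$ free coordinates, the functions $f_i=\mathbb E[f\mid x_i]$ satisfy $\sum_i\operatorname{Var}f_i=\operatorname{Cov}(f,\sum_if_i)$. Cauchy–Schwarz gives $\sum_i\operatorname{Var}f_i\le\chi_0\operatorname{Var}f$. So pinning a random free coordinate retains, on average, a fraction at least $1-\chi_0/j$ of the variance.

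Pinning until $m\ge2\chi_0$ coordinates remain therefore retains at least $(m/D)^{2\chi_0}$. With probability at least $\theta/2$ we have $D-|A|\ge\theta D/2$. For $D\ge4\chi_0/\theta$, this gives
$$(\theta/2)^{2\chi_0+1}\operatorname{Var}_qf\le2\mathcal E_q(f).$$
For smaller $D$, compare $q$ with $u$ using $R^{-D}\le q/u\le R^D$. ∎

## B. Proofs of the upper bounds

### B.1. Every flip ratio

The estimate $\hat q=u$ has risk at most $D\log R$.

Up to a constant, $H=\sum_{1\le|U|\le d}h_U\prod_{\alpha\in U}e_\alpha$, with at most $CD^d$ bounded coefficients. Rounding them to a grid of mesh $1/(nD^d)$ changes $H$ uniformly by at most $C/n$. By (3.1), $\mathfrak R_n\le CN\log(nD)$.

Next apply Lemma A.2 to each $\partial_\alpha H$ at $x=(S,\dots,S)$. With Cauchy–Schwarz, it gives $\sum_U|h_U|\le M:=CD^{d/2}$. Thus $H$ is the mean of a random function equal to $0$ or to $\pm M$ times a monomial. Following Maurey, let $\tilde H$ be the average of $s$ independent copies. By Jensen's inequality and Hoeffding's lemma,
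$$\mathbb E\,\mathrm{KL}(q_H\|q_{\tilde H})=\mathbb E\log\mathbb E_{q_H}e^{\tilde H-H}\le\frac{M^2}{2s}.$$
There are at most $(CD^d)^s$ possible functions $\tilde H$. Taking $s=\lceil M\sqrt{n/\log D}\rceil$ in (3.1) gives $\mathfrak R_n\le C\sqrt{N\log D}$.

### B.2. Below the critical ratio

Assume $R<R_c$ and put $\|G\|_q^2=\mathbb E_q|\nabla G|^2$. By Definition 1 and Lemma A.3, $\operatorname{Var}_qG\asymp\|G\|_q^2$ for $q\in\mathcal M_R$ and $G$ of order $d$.

**Lemma B.1 (A net for one law).** *For $q\in\mathcal M_R$ and $0<\varepsilon\le C$, the set $\mathcal H_R$ contains a net of radius $\sqrt{\varepsilon D}$ for $\|\cdot\|_q$ whose log-cardinality is at most $CD(\varepsilon^{-k}+\varepsilon^{-1}\log D)$.*

*Proof.* For $f$ of order $k$, put $c_U(f)=\mathbb E_q\partial_Uf$. Iterating the Poincaré inequality gives $\mathbb E_qf^2\le C\sum_Uc_U(f)^2$. It therefore suffices to cover the vectors $c(\partial_\alpha H)$ in $\ell_2$ at squared radius $c\varepsilon$, separately for each $\alpha\in I$, and to take one $H$ from each nonempty product cell.

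Let $w_\beta=(\sum_{U\ni\beta}c_U^2)^{1/2}$. Lemma A.2 and convexity give $|c_\emptyset|+\sum_\beta w_\beta\le C$. Rank the indices by decreasing $w_\beta$, so that the $j$-th weight is at most $C/j$.

Let group $m$ consist of the sets $U$ whose largest rank lies in $[2^m,2^{m+1})$. This group has at most $C2^{mk}$ members, and its squared norm is at most $C2^{-m}$.

Choose $M$ with $2^{-M}$ a small multiple of $\varepsilon$, and discard the groups $m\ge M$. Recording the first $2^M$ indices and rounding $c_\emptyset$ costs $C2^M\log D$ in log-cardinality. By the volume bound, covering group $m<M$ at squared radius $2^{m-2M}$ costs $C2^{mk}(M-m)$. These costs sum to at most $C2^{Mk}$, and the total squared error is at most $C2^{-M}$. ∎

**Lemma B.2 (Changing the law).** *Let $H',H^+\in\mathcal H_R$, $F=H^+-H'$ and $p_t=q_{H'+tF}$. For $t\in[0,1]$ and $G\in\mathcal H_R-\mathcal H_R$,*
$$\|F\|_{p_t}\asymp\|F\|_{p_0},\qquad\|G\|_{p_t}\le\|G\|_{p_0}+Ct\|F\|_{p_0}.$$
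*Moreover, $\mathrm{KL}(p_0\|p_1)\asymp\mathrm{KL}(p_1\|p_0)\asymp\|F\|_{p_0}^2$.*

*Proof.* Put $\Phi=|\nabla G|^2$ and $A=\nabla^2G(x)$. If a change at one site moves $e(x)$ by $\Delta$, it moves $\Phi$ by exactly $2\langle A\nabla G,\Delta\rangle+|A\Delta|^2$. By (A.1), $|\nabla\Phi|^2\le C(\Phi+|A|^2)$.

Lemma A.3 gives $\mathbb E_{p_t}|A|^2\le C\mathbb E_{p_t}\Phi$, so $\operatorname{Var}_{p_t}\Phi\le C\|G\|_{p_t}^2$. Since $\frac d{dt}\|G\|_{p_t}^2=\operatorname{Cov}_{p_t}(\Phi,F)$, we obtain
$$\Big|\frac d{dt}\|G\|_{p_t}\Big|\le C\|F\|_{p_t}.$$
Gronwall's inequality with $G=F$ gives the first claim, and integration gives the second. The two divergences equal $\int_0^1(1-t)\operatorname{Var}_{p_t}F\,dt$ and $\int_0^1t\operatorname{Var}_{p_t}F\,dt$. ∎

**Lemma B.3 (Descent).** *There are constants $\kappa,t_0\in(0,1/2)$ with the following property. If $H,H',H^+\in\mathcal H_R$ and $\|H-H^+\|_{q_{H'}}^2\le\kappa\,\mathrm{KL}(q_{H'}\|q_H)$, then $H''=H'+t_0(H^+-H')$ satisfies*
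$$\mathrm{KL}(q_{H''}\|q_H)\le(1-\kappa)\,\mathrm{KL}(q_{H'}\|q_H).$$

*Proof.* Keep the notation of Lemma B.2, and put $G=H-H^+$ and $\Psi(t)=\mathrm{KL}(p_t\|q_H)$. Differentiation gives
$$-\Psi'(t)=(1-t)\operatorname{Var}_{p_t}F+\operatorname{Cov}_{p_t}(G,F).$$
We have $\Psi(0)\le C\|F+G\|_{p_0}^2$. For small $\kappa$, the hypothesis therefore yields $\|G\|_{p_0}\le C\sqrt\kappa\|F\|_{p_0}$ and $\Psi(0)\le C\|F\|_{p_0}^2$. By Lemma B.2,
$$-\Psi'(t)\ge\big(c-C(\sqrt\kappa+t)\big)\|F\|_{p_0}^2\ge c'\Psi(0)$$
for $t\le t_0$, when $t_0$ and $\kappa$ are small. Integrate, and decrease $\kappa$ to at most $c't_0$. ∎

*Proof of the upper bound in Theorem 2(a).* Set $\varepsilon_j=(1-\kappa)^j\log R$ and $\mathcal C_0=\{0\}$. Form $\mathcal C_{j+1}$ by adding to $\mathcal C_j$ all points $H'+t_0(H^+-H')$. Here $H'$ ranges over $\mathcal C_j$, and $H^+$ ranges over the net of Lemma B.1 for $q_{H'}$ at accuracy $\kappa\varepsilon_{j+1}$.

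By induction, every $H\in\mathcal H_R$ has some $H'\in\mathcal C_j$ with $\mathrm{KL}(q_{H'}\|q_H)\le\varepsilon_jD$. Indeed, either the current $H'$ already meets the next bound, or Lemma B.3 applies.

Stop when $\varepsilon_j\le\varepsilon$. The log-cardinalities add geometrically, and Lemma B.2 lets us reverse the divergence. By (3.1),
$$\mathfrak R_n\le CD\Big(\varepsilon+\frac{\varepsilon^{-k}+\varepsilon^{-1}\log D}{n}\Big).$$
Take $\varepsilon=n^{-1/d}+\sqrt{(\log D)/n}$. ∎

## C. Proofs of the lower bounds

### C.1. Every flip ratio

**Proposition C.1.** *For $R>1$ and $D>d$, we have $\mathfrak R_n\ge c\min\{N,N^{1/d}\}$.*

*Proof.* Work first on $b>d$ coordinates. Let $P=\binom bd$ and $V=c_1\min\{1,P/n\}$, with $c_1$ small. For $\sigma\in\{\pm1\}^P$ put
$$H_\sigma=\sqrt{V/P}\sum_{|U|=d}\sigma_U\prod_{i\in U}y_i,\qquad q_\sigma=q_{H_\sigma}.$$
By Hoeffding's inequality and a union bound over sites and states, at least half of all $\sigma$ have every single-site difference at most $C\sqrt V\le\log R$. Take the uniform prior on these $\sigma$. It at most doubles the expectation of any nonnegative function.

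Since $\mathbb E_uH_\sigma=0$, Jensen's inequality gives $\mathrm{KL}(q_\sigma\|u)\le\log\mathbb E_ue^{2H_\sigma}$. The prior mean of this is at most $4V$. The data thus carry at most $4c_1P$ nats about $\sigma$, leaving conditional entropy at least $P/4$.

By Fano's inequality for each sign, any estimator misses a constant fraction of the signs on average. The monomials are orthogonal under $u$, so every estimator $\hat H$ has $\mathbb E\|\hat H-H_\sigma\|_{L^2(u)}^2\ge cV$.

Given $\hat q$, take $\hat H=2(\sqrt{\hat q/u}-1)$. A Taylor expansion gives
$$\|\sqrt{q_\sigma/u}-1-H_\sigma/2\|_{L^2(u)}\le C\|H_\sigma^2e^{|H_\sigma|}\|_{L^2(u)}.$$
The right side has mean square at most $CV^2$, because $H_\sigma(x)$ is sub-Gaussian in $\sigma$. Squared Hellinger distance is at most KL, so $cV\le8\,\mathbb E\,\mathrm{KL}(q_\sigma\|\hat q)+CV^2$. For small $c_1$, the Bayes risk is therefore at least $cV$.

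Now place independent copies of the prior on $\lfloor D/b\rfloor$ disjoint blocks. The Bayes estimator is the posterior mean, which factorizes, so the Bayes risks add. Take $b=\min\{D,\max\{d+1,\lceil n^{1/d}\rceil\}\}$. ∎

### C.2. A block with two phases

Fix $R_c<R_1<R_2<R$. We call a function of order one *additive*.

**Lemma C.2.** *There is $\eta\in(0,1]$ such that, for every integer $B\ge2$, some law in $\mathcal M_{R_2}$ on at most $CB$ coordinates has an additive statistic $M\in[-1,1]$ with the following properties. The law of $M$ is symmetric, a change at one site moves $M$ by at most $1/B$, and*
$$\mathbb P\big(\big||M|-\eta\big|>s\big)\le B^Ce^{-cBs^2}\qquad(s>0).$$

*Proof.* Put $\gamma=\frac12\log(R_2/R_1)$. By Lemma A.4, $\chi$ is unbounded on $\mathcal M_{R_1}$. Fix $q\in\mathcal M_{R_1}$ and functions $g_i$ with
$$\operatorname{Var}\sum_ig_i>\frac{SR_1}{\gamma}\sum_i\operatorname{Var}g_i.$$
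Let $a_i$ be the oscillation of $g_i$, and ignore indices with $a_i=0$. For independent $x,x'\sim q$, set $\xi_i=(g_i(x_i)-g_i(x_i'))/a_i$. The vector $\xi$ has a symmetric law $\pi_0$. Since $\operatorname{Var}g_i\ge a_i^2/(2SR_1)$, its covariance has an eigenvalue greater than $1/\gamma$.

Take $B$ independent copies of $(x,x')$, and let $\bar\xi$ be the average of their vectors $\xi$. Tilt their law by $\exp(\frac B2\sum_i\lambda_i\bar\xi_i^2)$, with each $\lambda_i\in(\gamma,2\gamma)$. The result lies in $\mathcal M_{R_2}$. By the method of types, the logarithm of its normalizing constant is $B\psi(\lambda)+O(\log B)$, uniformly in $\lambda$, where
$$\psi(\lambda)=\max_\pi\Big\{\tfrac12\sum_i\lambda_i(\mathbb E_\pi\xi_i)^2-\mathrm{KL}(\pi\|\pi_0)\Big\}.$$
A small exponential tilt of $\pi_0$ along the top eigenvector shows that $\psi(\lambda)>0$.

The function $\psi$ is convex, so by Alexandrov's theorem it has a second-order expansion at almost every point. Fix such a $\lambda$. Any maximizer $\pi$ satisfies $\partial_i\psi=\frac12(\mathbb E_\pi\xi_i)^2$, and this is positive for some $i$.

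For that $i$, put $M=\bar\xi_i$ and $\eta^2=2\partial_i\psi$. For $|t|\le c$ we have $\mathbb Ee^{tB(M^2-\eta^2)/2}\le B^Ce^{CBt^2}$. Chernoff's bound completes the proof. ∎

### C.3. Above the critical ratio

We prove the lower bound in Theorem 2(b). Put
$$\ell=\lceil\log D\rceil,\qquad\Lambda=\ell^2,\qquad\zeta=\ell^{-2},\qquad B=\ell^8.$$
Let $K=2^\nu$ be the largest power of two not exceeding $cD/\ell^9$, with $c$ small. If $D$ is bounded or $n>K^d$, Proposition C.1 already gives the claim. So assume that $D$ is large and $n\le K^d$.

Let $w\ge1$ be the least power of two with $w^2\ge n/K^{d-2}$. Then $w\le K$. Put $\delta^2=1/(w\ell^{d+2})$. We show that
$$\mathfrak R_n\ge cK\delta^2.\tag{C.1}$$
This suffices, because $K/w\ge\frac12\min\{K,\sqrt{K^d/n}\}$.

**Construction.** Take a subspace $W\subseteq\mathbb F_2^\nu$ of size $w$, and let
$$\Omega=\{z\in(\mathbb F_2^\nu)^k:z_1+\dots+z_k\in W\},\qquad|\Omega|=wK^{d-2}\ge n/w.$$
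Any $k-1$ components of $z$ leave exactly $w$ choices for the remaining one. Let $m=\dim\Omega\le C\ell$. A basis identifies $z\in\Omega$ with a vector of $m$ signs. For $r\le k$ and $a\in\mathbb F_2^\nu$, the number $(-1)^{a\cdot z_r}$ is then the product of those signs over a fixed set $T(r,a)\subseteq[m]$.

Start with the following independent parts:

- $m$ *seed* blocks from Lemma C.2, with size parameter $BK$ and statistics $Z_1,\dots,Z_m$;
- for each $(r,a)$, a *chain* of $J=m+\ell$ blocks, with size parameter $B$ and statistics $M_1^{r,a},\dots,M_J^{r,a}$;
- $K$ uniform *output* coordinates, with values $y_1,\dots,y_K$.

These use at most $CK\ell^9\le D$ coordinates. The other coordinates are uniform. With $M_0^{r,a}=1$, define $q_0$ by tilting this product law by $e^\Gamma$, where
$$\Gamma=\Lambda\sum_{r,a}\sum_{j=1}^JM_j^{r,a}M_{j-1}^{r,a}Z_j^{r,a},\qquad Z_j^{r,a}=\begin{cases}Z_j,&j\in T(r,a),\\1,&\text{otherwise.}\end{cases}$$

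Call $L_{r,a}=M_J^{r,a}$ the *leaves*, and set
$$\hat L_r(s)=\frac1K\sum_aL_{r,a}(-1)^{a\cdot s},\qquad\phi_z=\prod_{r\le k}\hat L_r(z_r).$$
Parseval's identity gives $\sum_s\hat L_r(s)^2\le1$, and hence $\sum_z\phi_z^2\le1$. For uniformly random $\sigma\in\{\pm1\}^{[K]\times\Omega}$, define
$$f_i^\sigma=\delta\sum_{z\in\Omega}\sigma_{iz}\phi_z,\qquad V_\sigma=\sum_{i\le K}y_if_i^\sigma,\qquad q_\sigma\propto q_0e^{V_\sigma}.$$
Since $\Gamma$ has order $3$ and $V_\sigma$ has order $d$, the field $q_\sigma$ has order $d$.

**Step 1 (The flip ratio).** Call $\sigma$ *admissible* if all $|f_i^\sigma|$ and $|\partial V_\sigma/\partial L_{r,a}|$ are at most $C/\ell$ whenever the leaves and outputs lie in $[-1,1]$. In that case a change at one site moves $\Gamma+V_\sigma$ by $o(1)$, so $q_\sigma\in\mathcal M_R$. We show that $\sigma$ is admissible with probability $1-o(1)$.

At a fixed point, $\partial V_\sigma/\partial L_{r,a}$ is a Rademacher sum with variance at most $\delta^2w/K$. It is multilinear, so its maximum is attained at one of $2^{dK}$ vertices. Hoeffding's inequality and a union bound give the bound $C\delta\sqrt w\le C/\ell$.

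For $f_i^\sigma$, call a unit vector *flat* if its nonzero entries have equal magnitude. A vector in the unit ball of $\mathbb R^K$, with sorted magnitudes $a_1\ge a_2\ge\cdots$, is a combination of flat vectors of total weight
$$\sum_s(a_s-a_{s+1})\sqrt s\le\sum_sa_s/\sqrt s\le\sqrt{1+\log K}.$$
For flat vectors $v_1,\dots,v_k$ whose largest support has size $s$, the sum $\sum_{z\in\Omega}\sigma_{iz}\prod_rv_r(z_r)$ has variance at most $w/s$. There are at most $(2K+1)^{ks}$ such tuples. With probability $1-o(1)$, all these sums are therefore at most $C\sqrt{w\ell}$. Hence $|f_i^\sigma|\le C\delta\sqrt w\,\ell^{d/2}=C/\ell$.

**Step 2 (The chains compute correctly).** Let $\mathcal G$ be the event that every block statistic has magnitude within $\zeta$ of $\eta$, and every term of $\Gamma$ is positive. We claim that $q_\sigma(\mathcal G)\ge1/2$ for admissible $\sigma$.

Given everything else, a chain block is tilted by an exponent of oscillation at most $4\Lambda+1$. For a seed block the oscillation is at most $2kK\Lambda$. Since $B\zeta^2=\ell^4$, Lemma C.2 shows that each magnitude is out of range with probability at most $e^{-c\ell^4}$.

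Suppose that all magnitudes are in range and that term $j$ of some chain is negative. Reverse the signs of $M_j,\dots,M_J$ in that chain. This preserves the untilted law of the statistics and changes no other term of $\Gamma$. It raises $\Gamma+V_\sigma$ by at least $2\Lambda(\eta/2)^3-1$. So the event has probability at most $e^{-c\ell^2}$, and a union bound proves the claim.

Partition $\mathcal G$ into events $\mathcal G_z$, $z\in\Omega$, according to the signs of the seeds. Write $\mu_{r,a}=|L_{r,a}|$, and define $\hat\mu_r$ like $\hat L_r$. On $\mathcal G_z$,
$$L_{r,a}=\mu_{r,a}(-1)^{a\cdot z_r},\qquad\phi_{z+t}=\prod_r\hat\mu_r(t_r),\qquad\phi_z\ge(\eta/2)^k.\tag{C.2}$$
By symmetry of the block statistics, neither $q_0(\mathcal G_z)$ nor the law of the magnitudes under $q_0(\cdot\mid\mathcal G_z)$ depends on $z$.

**Step 3 (The leaves are nearly independent).** Under $q_0(\cdot\mid\mathcal G_z)$, condition on the seeds and on the first $m$ blocks of each chain. The leaf magnitudes are then independent. The law of each is obtained from a point mass by applying $\ell$ times the kernel $e^{\Lambda\mu\mu'}\pi(\mu')$ and normalizing. Here $\pi$ is the law of $|M|$ restricted to $[\eta-\zeta,\eta+\zeta]$.

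This kernel has log cross-ratios at most $4\Lambda\zeta^2\le1$. By Birkhoff (1957), such a kernel contracts the Hilbert metric $\operatorname{osc}\log(p/p')$ by the factor $\tanh(1/4)<1/4$. Different starting points therefore give laws that agree within a factor $\exp(4^{1-\ell})$.

Since $kK4^{1-\ell}=o(1)$, the joint law of the leaf magnitudes is pointwise within a factor $2$ of a fixed i.i.d. law.

**Step 4 (The phases have comparable weights).** The probabilities $q_\sigma(\mathcal G_z)$ are proportional to $\mathbb E_{q_0}[e^{V_\sigma}\mid\mathcal G_z]$. By Step 3, we may compute these expectations with i.i.d. magnitudes at the cost of a factor $2$.

Write $V_\sigma=V^0+V^1$, where $V^0=\delta\phi_z\sum_i\sigma_{iz}y_i$. By symmetry of the outputs, $\mathbb Ee^{V^0}$ depends on neither $z$ nor $\sigma$. Let $\tilde{\mathbb E}$ denote expectation after tilting by $e^{V^0}$. It remains to control $Y_z=\tilde{\mathbb E}e^{V^1}$.

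Let $\theta=\max_{r,\,s\ne0}|\hat\mu_r(s)|$ and $\rho=\sum_{z'\ne z}\phi_{z'}^2$. In each term of $\rho$, bound one factor with $z_r'\ne z_r$ by $\theta^2$, and sum the other factors by Parseval. This gives $\rho\le kw\theta^2$.

The tilted law is invariant under permutations of $(\mu_{r,a})_a$ for each $r$. For $s\ne0$, the coefficient $\hat\mu_r(s)$ is the mean over half of the leaves minus the overall mean. Hoeffding's inequality for sampling without replacement gives $\tilde{\mathbb P}(|\hat\mu_r(s)|>t)\le2e^{-Kt^2}$. Hence $\tilde{\mathbb E}e^{K\theta^2/2}\le CK$, and Jensen's inequality yields
$$\tilde{\mathbb E}e^{K\delta^2\rho}\le(CK)^{2k/\ell^{d+2}}=1+o(1).$$

The tilted law does not involve the signs $\sigma_{iz'}$ with $z'\ne z$. Averaging over these signs gives
$$\mathbb E_\sigma Y_z\le1+o(1),\qquad\mathbb E_\sigma(\tilde{\mathbb E}V^1)^2\le K\delta^2\,\tilde{\mathbb E}\rho=o(1).$$
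Since $Y_z\ge\exp\tilde{\mathbb E}V^1$, we have $Y_z\ge1/2$ with probability $1-o(1)$. By Markov's inequality, $\sum_{z'}Y_{z'}\le100|\Omega|$ with probability at least $0.98$. Together with Steps 1 and 2, this shows that for each $z$, with probability at least $0.9$, the array $\sigma$ is admissible and $q_\sigma(\mathcal G_z)\ge c/|\Omega|$.

**Step 5 (Testing one sign).** Let $\sigma'$ be $\sigma$ with entry $(i,z)$ reversed. Call $(\sigma,i,z)$ *good* if $\sigma$ and $\sigma'$ are admissible and
$$q_\sigma(\mathcal G_z)\ge c/|\Omega|,\qquad\mathbb E_{q_\sigma}\phi_z^2\le10/|\Omega|.$$
By Step 4 and $\sum_z\phi_z^2\le1$, at least half of all triples are good.

We have $|V_\sigma-V_{\sigma'}|\le2\delta|\phi_z|$. For a good triple, it follows that $q_{\sigma'}\ge e^{-4\delta}q_\sigma$ and
$$n\,\mathrm{KL}(q_\sigma\|q_{\sigma'})\le4n\delta^2\,\mathbb E_{q_\sigma}\phi_z^2\le40w\delta^2=o(1).\tag{C.3}$$

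Reveal the non-output coordinates first, and then the outputs in order. Under $q_\sigma$, the conditional mean of $y_i$ is $\mathsf m(f_i^\sigma)$, for a fixed function $\mathsf m$ with $\mathsf m'\ge c$ on $[-1,1]$. Let $\hat m_i$ be the corresponding conditional mean under $\hat q$. The chain rule and Pinsker's inequality give
$$\mathrm{KL}(q_\sigma\|\hat q)\ge\sum_{i,z}\Delta_{iz}(\sigma),\qquad\Delta_{iz}(\sigma)=\tfrac12\mathbb E_{q_\sigma}\big[\mathbf 1_{\mathcal G_z}(\mathsf m(f_i^\sigma)-\hat m_i)^2\big].$$

On $\mathcal G_z$, (C.2) gives $|f_i^\sigma-f_i^{\sigma'}|\ge c\delta$. So a good triple has $\Delta_{iz}(\sigma)+\Delta_{iz}(\sigma')\ge c\delta^2/|\Omega|$ for every $\hat q$. By (C.3), the two sample laws are within $1/2$ in total variation. The two expected losses therefore also sum to at least $c\delta^2/|\Omega|$. Summing over $(i,z)$ and averaging over $\sigma$ proves (C.1). ∎

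## D. Proof of Theorem 1

### D.1. Upper bound

Let $j\ge d-2$ be the largest odd integer not exceeding $k$, and put $b=\frac12\log R$. Take an even polynomial $P$ with $P'=\pm bT_j$ and $P''(0)=bj$. With $\bar y=D^{-1}\sum_iy_i$, the function $H=DP(\bar y)$ belongs to $\mathcal H_R$.

Under $u$, the Cramér rate function of $\bar y$ is $\mathcal I(m)=m^2/(2v_S)+O(m^4)$. If $bjv_S>1$, then zero does not maximize $P-\mathcal I$. Under $q_H$, the variable $\bar y$ is then symmetric and bounded away from zero with high probability, so $\chi(q_H)\ge cD$ for large $D$. Hence $\log R_c\le2/(jv_S)\le3/(d-2)$.

### D.2. Lower bound

In this subsection all constants are absolute. On $\{\pm1\}^D$, the symbol $\partial_i$ denotes the derivative of the multilinear extension.

**Proposition D.1.** *Let $H:\{\pm1\}^D\to\mathbb R$ have degree at most $d$, with $|\partial_iH|\le b$ for all $i$. If $\epsilon=bk(1+\log k)$ is below an absolute constant, then $C_P(q_H)\le2$.*

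*Proof.* Let $\tau_i=\tanh\partial_iH$. The Glauber generator is $\mathcal Af=\sum_i(\tau_i-x_i)\partial_if$. With expectations under $q_H$, we have the integration by parts formula
$$\mathbb E[(x_l-\tau_l)F]=\mathbb E[(1-\tau_l^2)\partial_lF].\tag{D.1}$$

*Step 1 (The Bochner identity).* Let $\mathcal Af=-\lambda f$ with $f$ nonconstant. Put $v=\nabla f$, $a^2=\mathbb E|v|^2$ and $g^2=\mathbb E\sum_l|\partial_lv|^2$. Applying $\partial_i$ gives
$$(1-\lambda)v_i-\mathcal Av_i=\sum_j\partial_i\tau_j\,(v_j-2x_i\partial_iv_j).$$

Let $A=\nabla^2H$. By Lemma A.1, at points with $\|z\|_\infty\le\rho$, the absolute row sums of $A(z)$, and hence its operator norm, are at most
$$\alpha(\rho)=b\min\{k/\sqrt{1-\rho^2},\,k^2\}.$$
Also $|A_{ij}|\le b$, so $\sum_jA_{ij}^2\le b^2k^2$. The mean value theorem gives $|\partial_i\tau_j|\le|A_{ij}|$ and $|\partial_i\tau_j-A_{ij}|\le b^2|A_{ij}|$. Multiply the identity by $v_i$, sum over $i$, and take expectations:
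$$(1-\lambda)a^2+(1-b^2)g^2\le\mathbb E[v^\top A(x)v]+b^3k^2a^2+2bk\,ag.\tag{D.2}$$

*Step 2 (Interior bounds).* Write
$$A(x)=A(0)+\int_0^1\sum_lx_lM_l\,d\rho,\qquad M_l=(\partial_lA)(\rho x).$$
The matrix $M_l$ does not depend on $x_l$. Put $r=(1+\rho)/2$ and $\beta(\rho)=\alpha(r)/\sqrt{r^2-\rho^2}$. We claim that, for every unit vector $h$,
$$\|M_l\|_{\rm op}\le\alpha(\rho),\qquad\Big\|\sum_l\tau_lM_l\Big\|_{\rm op}\le bk\,\beta(\rho),\qquad\sum_l|M_lh|^2\le\beta(\rho)^2.$$

The first bound is Lemma A.1 applied to the functions $\partial_l\partial_iH$, which are bounded by $b$. The second is Lemma A.1 applied to $h^\top A(\cdot)h$ on $[-r,r]^D$, together with $|\tau_l|\le b$.

For the third, let $Y$ have independent coordinates in $\{\pm r\}$ with mean $\rho x$. Each coordinate has variance $r^2-\rho^2$. Expanding the multilinear function $A(Y)h$ around $\rho x$ and using orthogonality gives
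$$(r^2-\rho^2)\sum_l|M_lh|^2\le\mathbb E|A(Y)h|^2\le\alpha(r)^2.$$

*Step 3 (Integration by parts).* We have $\partial_l(v^\top M_lv)=2(v-x_l\partial_lv)^\top M_l\,\partial_lv$. Splitting $x_l=\tau_l+(x_l-\tau_l)$ and using (D.1),
$$\Big|\mathbb E\sum_lx_l\,v^\top M_lv\Big|\le bk\,\beta(\rho)a^2+2\beta(\rho)ag+2\alpha(\rho)g^2.$$
Now $\|A(0)\|_{\rm op}\le bk$ and $\int_0^1\alpha\le\pi bk/2$. Moreover,
$$\int_0^1\beta\le C\int_0^1\min\Big\{\frac{bk}{1-\rho},\frac{bk^2}{\sqrt{1-\rho}}\Big\}\,d\rho\le C\epsilon.$$
For $\epsilon\le1$, the right side of (D.2) is therefore at most $C\epsilon(a^2+g^2)$. Since $a>0$, a small $\epsilon$ forces $\lambda\ge1/2$. ∎

It remains to pass to general $S$. Let $\log R\le c_0/(d\log d)$, and let $x,x'$ be independent with law $q_H\in\mathcal M_R$. For $\sigma\in\{\pm1\}^D$, let $(x^\sigma,x'^\sigma)$ be the pair obtained by exchanging the coordinates at which $\sigma_i=-1$.

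Draw $\sigma$ with probability proportional to $\exp\{H(x^\sigma)+H(x'^\sigma)\}$. The resulting pair again has law $q_H\otimes q_H$. The exponent is an even polynomial in $\sigma$ of degree at most $d$, and it satisfies Proposition D.1 with $b=\log R$.

For any functions $g_i$, put $\Delta_i=g_i(x_i)-g_i(x_i')$. By evenness, $\sum_i\sigma_i\Delta_i$ has conditional mean zero. Hence
$$2\operatorname{Var}\sum_ig_i=\mathbb E\Big(\sum_i\sigma_i\Delta_i\Big)^2\le2\,\mathbb E\sum_i\Delta_i^2=4\sum_i\operatorname{Var}g_i.$$
Thus $\chi\le2$ on $\mathcal M_R$ in every dimension, and Lemma A.4 gives $R\le R_c$. ∎
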